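# A Short Proof of the Error Decomposition for Fixed-Point-Corrected Reverse Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alagöz recently bounded the Wasserstein error of a diffusion sampler that approximates each implicit Euler–Maruyama step by $M$ fixed point iterations. The bound is a sum of initialization, score, discretization, and solver terms. Its hypotheses include a Lipschitz approximate drift, one-sided stability, a step-size restriction, consistency of the initializer, and a discretization estimate for the fully implicit scheme. We prove this theorem in full from one elementary differential inequality. The key observation is that the linearly interpolated gap between the corrected and implicit chains satisfies the same inequality as the gap between two coupled diffusions. The solver residual takes the place of the score error. The proof therefore needs neither a stability estimate for the implicit transition map nor a discrete Gronwall argument. Under the growth, time-regularity, and moment assumptions of the original theorem, the same argument removes the consistency hypothesis and gains a factor $h^{1/2}$ in the solver term, where $h$ is the step size.

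**Keywords:** reverse-time diffusion; implicit Euler–Maruyama scheme; fixed point iteration; residual; differential inequality; Wasserstein distance

## 1. Introduction

A diffusion model generates data by undoing a noising process [1,2]. In continuous time, this means solving a reverse stochastic differential equation (SDE) whose drift contains the score of the noised data [3]. A practical sampler starts from an approximate law, uses an approximate score, and takes finite time steps.

The effect of these approximations in Wasserstein distance has been widely studied. Kwon, Fan, and Lee [4] bound the initialization and score errors under a one-sided Lipschitz condition, and coupling arguments for related bounds appear in [5,6]. An implicit sampler has a fourth source of error, because its nonlinear equations are solved inexactly. For $M$ fixed point corrections per step, step size $h$, and an $L$-Lipschitz drift with $hL\le q_0<1$, Alagöz [7, Theorem 3] proved, under the assumptions recalled in Sections 4 and 5, that

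$$
W_2\big(\mathcal L(X_0^{h,M}),p_0\big)\le C_1\varepsilon_{\rm init}+C_2\varepsilon_{\rm score}+C_3h^r+C_4(hL)^M. \tag{1}
$$

Here $X_0^{h,M}$ is the output of the sampler and $p_0$ is the data law. The term $C_3h^r$ is an assumed error bound for the fully implicit scheme.

The aim of this paper is a simpler proof of (1). The proof in [7], the only one we know, has three separate propagation arguments. Two are Gronwall estimates for coupled diffusions. The third is a discrete recurrence built on a Lipschitz estimate for the implicit transition map. We show that one propagation argument is enough.

The contributions are the following:

- We write the corrected chain as an implicit chain forced by its residual, and show that its interpolated error satisfies the same differential inequality as the two continuous-time errors.
- We deduce (1), with explicit constants, from a subset of the hypotheses in [7]. No result of [7] is used.
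- Using the remaining regularity and moment hypotheses of [7], we remove the consistency condition on the initializer and replace $(hL)^M$ by $h^{1/2}(hL)^M$.

The tools are classical. Lemma 2 is a mean-square form of the "fundamental lemma" for differential equations, whose one-sided version goes back to Dahlquist and Lozinskii; see [8, Section I.10]. Its use for the initialization and score terms follows [4,5]. Linear interpolation of backward Euler iterates is standard in a posteriori analysis, as in Nochetto, Savaré, and Verdi [9] and, for SDEs, Eisenmann et al. [10]. Residual-based estimates appear in [11] for backward Euler–Maruyama, in [12] for Newton-linearized time stepping, and in [13] for diffusion samplers. Debrabant and Kværnø [14] determine the order gained per iteration in implicit stochastic Taylor methods. We claim only the use of these tools to shorten the proof of (1).

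## 2. Reverse-Time Diffusion Dynamics

We write $|\cdot|$ for the Euclidean norm and $\|U\|_2=(\mathbb E|U|^2)^{1/2}$. Three standard facts about $W_2$ are used: it satisfies the triangle inequality, optimal couplings exist, and $W_2(\mathcal L(U),\mathcal L(V))\le\|U-V\|_2$ [15, Chapters 4 and 6].

Let $p_t$, $0\le t\le T$, be the marginal densities of a forward diffusion in $\mathbb R^d$ with drift $f(x,t)$ and scalar diffusion coefficient $g(t)$. Given an approximate score $s_\theta$, put

$$
b^*(x,t)=g(t)^2\nabla\log p_t(x)-f(x,t),\qquad b_\theta(x,t)=g(t)^2s_\theta(x,t)-f(x,t). \tag{2}
$$

In the reverse time $\tau=T-t$, the reverse SDE with drift $b$ is

$$
Y(\tau)=Y(0)+\int_0^\tau b(Y(s),T-s)\,ds+\int_0^\tau g(T-s)\,dB_s, \tag{3}
$$

where $B$ is a Brownian motion independent of $Y(0)$. Let $\pi_T$ be the starting law of the sampler. We consider three solutions of (3):

- $Y^*$ has drift $b^*$ and initial law $p_T$.
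- $\tilde Y^*$ has drift $b^*$ and initial law $\pi_T$.
- $Y^\theta$ has drift $b_\theta$ and initial law $\pi_T$.

As in [7], the setting is that these equations can be solved on $[0,T]$ with a common Brownian motion, and that time reversal holds: $\mathcal L(Y^*(T))=p_0$. Our endpoint $Y(T)$ is written $Y_0$ in [7].

## 3. Fixed-Point-Corrected Schemes

Fix $h=T/N$, $t_n=nh$, and an integer $M\ge0$. We abbreviate the corrected chain $X_n^{h,M}$ to $X_n$ and denote the fully implicit chain by $Z_n$. Both start at $X_N=Z_N\sim\pi_T$ and run from $n=N-1$ down to $n=0$. They use the same standard Gaussian vectors $\xi_n$, which are independent of each other and of $X_N$.

The corrected chain iterates the map

$$
\Phi_n(z)=X_{n+1}+h\,b_\theta(z,t_n)+g(t_n)\sqrt h\,\xi_n \tag{4}
$$

from an explicit initializer:

$$
X_n^{(0)}=X_{n+1}+h\,b_\theta(X_{n+1},t_{n+1})+g(t_{n+1})\sqrt h\,\xi_n,\qquad
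X_n^{(m+1)}=\Phi_n(X_n^{(m)}),\qquad X_n=X_n^{(M)}. \tag{5}
$$

The implicit chain solves

$$
Z_n=Z_{n+1}+h\,b_\theta(Z_n,t_n)+g(t_n)\sqrt h\,\xi_n. \tag{6}
$$

Define the residual $R_n=X_n-\Phi_n(X_n)$. By this definition, the corrected chain solves (6) with a forcing term:

$$
X_n=X_{n+1}+h\,b_\theta(X_n,t_n)+g(t_n)\sqrt h\,\xi_n+R_n. \tag{7}
$$

## 4. Assumptions and Local Residual Analysis

We keep the numbering of the assumptions in [7]. The inequalities hold for all $x,y\in\mathbb R^d$ and $s,t\in[0,T]$. Assumptions 2 and 5 are needed only for Corollary 1.

**Assumption 1** (Lipschitz drift). $|b_\theta(x,t)-b_\theta(y,t)|\le L|x-y|$, with $L>0$.

**Assumption 2** (Linear growth). $|b_\theta(x,t)|\le C_b(1+|x|)$.

**Assumption 3** (One-sided stability). For some $\mu\in\mathbb R$,
$$
\langle b_\theta(x,t)-b_\theta(y,t),x-y\rangle\le\mu|x-y|^2 .
$$
The drift $b^*$ satisfies this inequality with a constant $\mu_*\in\mathbb R$, which may equal $\mu$.

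**Assumption 4** (Bounded diffusion coefficient). $0<g_{\min}\le g(t)\le g_{\max}$.

**Assumption 5** (Time regularity and moments). We have
$$
|b_\theta(x,t)-b_\theta(x,s)|\le L_t(1+|x|)|t-s|,\qquad |g(t)-g(s)|\le L_g|t-s|,
$$
and $\sup_n\mathbb E|X_n|^2+\sup_n\mathbb E|Z_n|^2\le K_2$.

The theorem of [7] has two more hypotheses, which it inherits from Lemma 2 of that paper. The first is the step-size condition

$$
q:=hL\le q_0<1. \tag{8}
$$

Under Assumption 1, the map $\Phi_n$ is $q$-Lipschitz, so it has a unique fixed point $F_n$ by Banach's theorem. For the same reason, (6) determines $Z_n$. The second hypothesis is consistency of the initializer:

$$
\mathbb E|X_n^{(0)}-F_n|^2\le C_{\rm loc}h^2\qquad(0\le n<N). \tag{9}
$$

Condition (37) of [7] requires this bound conditionally on the input of the step. It implies (9) on taking expectations.

**Lemma 1** (Size of the residual). *Under Assumption 1 and (8),*

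$$
|R_n|\le q^M|X_n^{(0)}-X_n^{(1)}|\le 2q^M|X_n^{(0)}-F_n|. \tag{10}
$$

**Proof.** The first inequality holds because $R_n=\Phi_n^M(X_n^{(0)})-\Phi_n^M(X_n^{(1)})$, where $\Phi_n^M$ is the $M$-fold iterate. The second holds because $|X_n^{(1)}-F_n|\le|X_n^{(0)}-F_n|$. ∎

## 5. Global Error Decomposition

The remaining assumptions define the first three error levels in (1).

**Assumption 6** (Score approximation error). The process
$$
\eta(\tau)=s_\theta(\tilde Y^*(\tau),T-\tau)-\nabla\log p_{T-\tau}(\tilde Y^*(\tau))
$$
satisfies $\mathbb E\int_0^T|\eta|^2\,d\tau\le\varepsilon_{\rm score}^2$.

**Assumption 7** (Time discretization error). $W_2(\mathcal L(Z_0),\mathcal L(Y^\theta(T)))\le C_{\rm disc}h^r$, with $r>0$.

**Assumption 8** (Terminal initialization error). $W_2(\pi_T,p_T)\le\varepsilon_{\rm init}$.

For $\lambda\in\mathbb R$, put $c(\lambda)=\big(\int_0^Te^{2\lambda s}\,ds\big)^{1/2}$. The following lemma is the only propagation estimate in the paper.

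**Lemma 2** (Propagation of a defect). *Let $D:[0,T]\to\mathbb R^d$ be a random absolutely continuous path, let $\rho\ge0$ be a measurable process, and let $\lambda\in\mathbb R$. Suppose that, almost surely,*

$$
\langle D,D'\rangle\le\lambda|D|^2+\rho|D|\qquad\text{for almost every }\tau. \tag{11}
$$

*Then*

$$
\|D(T)\|_2\le e^{\lambda T}\|D(0)\|_2+c(\lambda)\Big(\mathbb E\int_0^T\rho^2\,d\tau\Big)^{1/2}.
$$

**Proof.** The function $|D|$ is absolutely continuous, and $|D|'\le\lambda|D|+\rho$ almost everywhere. Where $D\ne0$, this is (11) divided by $|D|$. An interior zero of $D$ is a minimum of $|D|$, so there $|D|'=0$ whenever the derivative exists. Multiplying by $e^{-\lambda\tau}$ and integrating gives

$$
|D(T)|\le e^{\lambda T}|D(0)|+\int_0^Te^{\lambda(T-\tau)}\rho(\tau)\,d\tau .
$$

Apply the Cauchy–Schwarz inequality to the integral and take $L^2$ norms. ∎

**Theorem 1** (Total error decomposition; Theorem 3 of [7]). *Suppose that Assumptions 1, 3, 4, and 6–8 hold, together with (8) and (9). Then*

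$$
W_2(\mathcal L(X_0),p_0)\le e^{\mu_*T}\varepsilon_{\rm init}+g_{\max}^2\,c(\mu)\,\varepsilon_{\rm score}+C_{\rm disc}h^r+2S\sqrt{C_{\rm loc}}\,(hL)^M, \tag{12}
$$

*where $S=\frac{\sqrt T}{1-q_0}\,c\big(\frac{L}{1-q_0}\big)$ does not depend on $h$ or $M$.*

**Proof.** Couple $Y^*(0)$ and $\tilde Y^*(0)$ optimally, set $Y^\theta(0)=\tilde Y^*(0)$, and drive all three diffusions by one Brownian motion. The stochastic integrals in (3) then cancel, so the differences of these processes are absolutely continuous. The triangle inequality and Assumption 7 give

$$
W_2(\mathcal L(X_0),p_0)\le\|\tilde Y^*(T)-Y^*(T)\|_2+\|Y^\theta(T)-\tilde Y^*(T)\|_2+C_{\rm disc}h^r+\|X_0-Z_0\|_2. \tag{13}
$$

We bound each of the three norms by Lemma 2, omitting the time argument $T-\tau$ from the drifts.

*Initialization.* For $D=\tilde Y^*-Y^*$, we have $D'=b^*(\tilde Y^*)-b^*(Y^*)$. By Assumption 3, (11) holds with $\lambda=\mu_*$ and $\rho=0$. Since $\|D(0)\|_2\le\varepsilon_{\rm init}$, this gives the first term of (12).

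*Score.* For $D=Y^\theta-\tilde Y^*$, we have $D(0)=0$ and $D'=b_\theta(Y^\theta)-b_\theta(\tilde Y^*)+g^2\eta$. Thus (11) holds with $\lambda=\mu$ and $\rho=g_{\max}^2|\eta|$. Assumption 6 gives the second term.

*Solver.* Let $D$ be the piecewise linear path with $D(T-t_n)=X_n-Z_n$, so that $D(0)=0$. On the interval $(T-t_{n+1},T-t_n)$, subtracting (6) from (7) gives

$$
D'=b_\theta(X_n,t_n)-b_\theta(Z_n,t_n)+R_n/h .
$$

Since $D$ is affine on this interval, $|X_n-Z_n|\le|D|+h|D'|$ there. Assumption 1 and (8) yield

$$
|D'|\le L|D|+q_0|D'|+|R_n|/h .
$$

Hence (11) holds with $\lambda=\frac{L}{1-q_0}$ and $\rho=\frac{|R_n|}{(1-q_0)h}$ on this interval, and Lemma 2 gives

$$
\|X_0-Z_0\|_2\le\frac Sh\,\max_n\|R_n\|_2. \tag{14}
$$

By (9) and (10), $\|R_n\|_2\le2\sqrt{C_{\rm loc}}\,h\,q^M$. This gives the last term. ∎

This completes the proof of (1). Condition (9) entered only in the last line, where a direct computation can replace it.

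**Corollary 1** (Removal of the consistency hypothesis). *Suppose that Assumptions 1–8 and (8) hold. Then, without assuming (9), the bound (12) holds with its last term replaced by $SKh^{1/2}(hL)^M$, where*

$$
K=(LC_b+L_t)(1+\sqrt{K_2})\sqrt T+(Lg_{\max}+L_g)\sqrt d .
$$

**Proof.** Put $A=X_{n+1}$. By (4) and (5),

$$
X_n^{(1)}-X_n^{(0)}=h\big[b_\theta(X_n^{(0)},t_n)-b_\theta(A,t_{n+1})\big]+\big[g(t_n)-g(t_{n+1})\big]\sqrt h\,\xi_n .
$$

Assumptions 2 and 4 give $|X_n^{(0)}-A|\le hC_b(1+|A|)+g_{\max}\sqrt h\,|\xi_n|$. With Assumptions 1 and 5, we obtain

$$
|X_n^{(1)}-X_n^{(0)}|\le h^2(LC_b+L_t)(1+|A|)+h^{3/2}(Lg_{\max}+L_g)|\xi_n| .
$$

Since $h\le T$, $\|A\|_2\le\sqrt{K_2}$, and $\|\xi_n\|_2=\sqrt d$, the right side has $L^2$ norm at most $Kh^{3/2}$. The first inequality in (10) gives $\|R_n\|_2\le Kh^{3/2}q^M$. Insert this in (14). ∎

**Remark 1.** The local order $h^{3/2}$ already appears in [7, Lemma 1], for the distance from the initializer to the implicit solution. That paper carries only the weaker order $h$ into its global estimate. The computation above compares two explicit iterates and needs no bound on an implicit solution.

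**Remark 2.** The statement in [7] leaves the constants in (1) unspecified. Our $C_1$ and $C_3$ equal those produced by its proof. Our $C_4$ depends only on $T$, $L$, $q_0$, and $C_{\rm loc}$. It can exceed the value $\sqrt{C_{\rm loc}}\,Te^{LT/(1-q_0)}$ obtained there, by a factor of at most $2/(1-q_0)$. For $\mu\ge-1/2$, our $C_2$ is at most the value $g_{\max}^2e^{(2\mu+1)T/2}$ given there, because $e^{2\mu s}\le e^{(2\mu+1)T}e^{-s}$ on $[0,T]$.

## 6. An Exactly Solvable Example

A Gaussian example illustrates the constants in (12) and the form of (9). Take $f(x,t)=-x$, $g=\sqrt2$, and $p_0=\mathcal N(0,I)$, so that $p_t=p_0$ and $b^*(x,t)=-x$. For a unit vector $v$ and $\alpha,\beta\ge0$, let

$$
\pi_T=\mathcal N(\alpha v,I),\qquad s_\theta(x,t)=-x+\beta e^{-t}v .
$$

We may take $L=1$, $\mu=\mu_*=-1$, $\varepsilon_{\rm init}=\alpha$, and $\varepsilon_{\rm score}=\beta c(-1)$. Solving the linear equation (3) shows that $Y^\theta(T)$ is Gaussian with covariance $I$ and mean $(e^{-T}\alpha+2\beta c(-1)^2)v$. Therefore

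$$
W_2(\mathcal L(Y^\theta(T)),p_0)=e^{-T}\varepsilon_{\rm init}+2c(-1)\,\varepsilon_{\rm score},
$$

so the continuous-time error equals the first two terms of (12). For $T\ge1$ we have $2c(-1)>2e^{-T/2}$. Thus the sample value of $C_2$ from [7], quoted in Remark 2, can be too small when $\mu<-1/2$. This does not affect the statements in [7], which assert only that a constant exists.

Now let $\beta=0$. Then $F_n=(X_{n+1}+\sqrt{2h}\,\xi_n)/(1+h)$, and

$$
\mathbb E\big[\,|X_n^{(0)}-F_n|^2\;\big|\;X_{n+1}=a\big]=\frac{h^4|a|^2+2dh^3}{(1+h)^2}.
$$

This is unbounded in $a$, and $X_N$ has full support. The uniform conditional form of (9) therefore fails even in this example. The averaged form holds with $C_{\rm loc}=K_2+2d$ under (8) and the moment bound of Assumption 5.

## 7. Discussion and Scope

Table 1 compares the two proofs. Both use Banach's theorem to define the implicit step, and both use the triangle inequality (13).

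**Table 1.** Ingredients of the two proofs of (1).

| Task | Proof in [7] | Present proof |
|---|---|---|
| Inner iteration | Geometric decay of the error (Theorem 2) | Geometric decay of the residual (Lemma 1) |
| Initialization term | A Gronwall argument (Proposition 3) | Lemma 2 |
| Score term | Young's inequality and a second Gronwall argument (Proposition 1) | Lemma 2 |
| Solver term | Lipschitz bound for the implicit transition map, splitting through an exact implicit step, a discrete recurrence, a geometric sum, and a logarithmic bound for $(1-hL)^{-N}$ (Lemma 2) | Lemma 2 |

The main saving is in the last row. Equations (6) and (7) differ only by $R_n$, so they can be subtracted without first solving for the new state. Implicitness then appears only as the term $q_0|D'|$, which is absorbed on the left.

The derivation of (14) does not use how $X_n$ was computed. Under Assumption 1 and (8), it holds for any random sequence with $X_N=Z_N$, when $R_n$ is defined by (7). It therefore also covers damped iterations, Newton iterations, and adaptive stopping rules.

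The limitations of the original theorem remain. The approximate drift must be globally Lipschitz, the noise must not depend on the state, and the implicit discretization estimate is a hypothesis.

## 8. Conclusions

The initialization, score, and solver errors of the fixed-point-corrected sampler all obey the differential inequality (11). The first enters as an initial value and the other two as forcing terms. Integrating this inequality once proves the conditional error decomposition of [7] under its original hypotheses. A direct estimate of the first correction shows that the separate consistency hypothesis can be omitted.
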